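\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cost}{\mathrm{cost}}

\title{Online learning with a clock chosen in hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Second order regret bounds measure time by adding a squared step size on every
iteration. We show that time can instead be measured using the best grouping of
the iterations into steps, chosen after the game is over. A group of $m$
iterations during which the cumulative losses stay within distance $s$ costs
only $O(s^2\ln\ln m)$. We characterize, up to constant factors, which prices
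based on $s$ or on $m$ can be achieved. The random walk is the extremal adversary
in both cases. Finally, we give a potential based algorithm in which each action
has its own grouping.
\end{abstract}

\section{Introduction}
The worst case of prediction with expert advice is well
understood~\cite{CL06}, and attention has moved to the question of which loss
sequences are easier than the worst case. We study this question in
decision-theoretic online learning (DTOL)~\cite{FS97}, shown in
Figure~\ref{fig:DTOL}. Losses are arbitrary real numbers unless stated otherwise.

\begin{figure}[ht!]
\framebox{\begin{minipage}{6.3in}
Set $L^0=R^0=0\in\reals^N$. For $t=1,2,\ldots$
\begin{enumerate}
\item The learner picks a distribution $p^t$ over the actions $1,\ldots,N$.
\item The adversary picks a loss vector $l^t\in\reals^N$.
\item The cumulative losses become $L^t=L^{t-1}+l^t$ and the regrets become
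$R^t_j=R^{t-1}_j+p^t\cdot l^t-l^t_j$.
\end{enumerate}
\end{minipage}}
\caption{The DTOL game\label{fig:DTOL}}
\end{figure}

Let $R^T_\epsilon$ be the $\lceil\epsilon N\rceil$-th largest regret after $T$
iterations. The aim is a bound of order $\sqrt{\tau\ln(e/\epsilon)}$ that holds
for all $T$ and $\epsilon$ at once, with a ``time'' $\tau$ that is as small as
possible. Freund~\cite{F21} considers three ways to measure time. In his integer
time game an iteration costs one unit. In his discrete time game the adversary
announces a range $[-s,s]$ for the next losses and pays $s^2$. In his continuous
time game nothing is announced and the payment is a variance.

These clocks, like the other second order clocks we know of, are charged once per
iteration. But the iterations only reflect how often the losses are observed.
When the cumulative losses move back and forth in a narrow band, the clocks keep
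running, although a learner that ignores the motion loses no more than the width
of the band. It would be natural to count the whole episode as one step. The
obstacle is that the learner does not know when such an episode begins, when it
ends, or how wide it is.

We measure a vector by $\|v\|=\frac12(\max_jv_j-\min_jv_j)$, the least $s$ such
that a shift of $v$ lies in $[-s,s]^N$.

\begin{definition}[Block]\label{def:block}
A block is a set of iterations $B=\{a+1,\ldots,b\}$. Its length is $|B|=b-a$ and
its size is
\[ s(B)=\max_{a\le t,t'\le b}\|L^t-L^{t'}\|. \]
The block is compound if $|B|>1$ and $s(B)>0$. The scale $k(B)$ of a compound
block is the integer $k$ with $2^{k-1}\le s(B)<2^k$.
\end{definition}

\begin{definition}[Hindsight clock]\label{def:clock}
A price $\lambda$ assigns a number $\lambda(B)\ge1$ to each compound block, and
the number $1$ to every other block. Its clock is
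\[ \tau^T_\lambda=\min_{\cal B}\sum_{B\in\cal B}\lambda(B)\,s(B)^2, \]
where $\cal B$ ranges over all partitions of $\{1,\ldots,T\}$ into blocks. The
price is achievable if there is a constant $C$ and, for every $N$, a learner such
that $R^T_\epsilon\le C\sqrt{\tau^T_\lambda\ln(e/\epsilon)}$ for all loss
sequences, all $T$ and all $\epsilon\in(0,1]$.
\end{definition}

The partition into single iterations shows that $\tau^T_\lambda$ never exceeds
the discrete time $\sum_t\|l^t\|^2$. It can be smaller by a factor of order $T$.
We write $W^T$ for the clock of the ideal price $\lambda\equiv1$. Our main
theorem says that the ideal price is almost achievable, and determines what must
be added to it.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] A price that depends on the scale, $\lambda(B)=\lambda_{k(B)}$, is
achievable if and only if $\sum_{k\in\ints}e^{-c\lambda_k}<\infty$ for some
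$c>0$.
\item[(b)] A price that depends on the length, $\lambda(B)=f(|B|)$ with $f$
non-decreasing, is achievable if and only if there is a $c>0$ such that
$f(m)\ge c\ln\ln(16m)$ for all $m\ge2$.
\end{enumerate}
\end{theorem}
The proof is assembled in Appendix~\ref{app:main} from the results of
Sections~\ref{sec:announced}--\ref{sec:walk}.

We begin with the case in which the adversary announces the end of each block
(Section~\ref{sec:announced}). The learner can then hold its weights fixed inside
a block, and it attains the ideal price.

Without announcements it does not help to run one learner for each partition.
There are $2^{T-1}$ partitions, and a standard master algorithm would itself be
charged on every iteration. Instead, in Section~\ref{sec:hidden} the learner
builds its own random partition online. The construction has one stage for each
scale. A stage stops reporting the losses when they linger at its scale. If every
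stage lost a constant factor, the factors would multiply. The main point of the
analysis is that all the stages together lose only a factor close to one.

In Section~\ref{sec:walk} we turn to the adversary. A random walk lingers now and
then at every scale, by chance, and a partition chosen in hindsight collects all
of these episodes. This forces the conditions of Theorem~\ref{thm:main}.
Section~\ref{sec:easy} treats continuous time and gives examples, and
Section~\ref{sec:potential} gives a second order version of the bound.

\section{Related work}
Bounds that hold for all $\epsilon$ at once were introduced with
NormalHedge~\cite{CFH09}. The rate $\sqrt{T\ln(e/\epsilon)}$ is attained
in~\cite{CV10,OP16,NBCOR21} and is optimal~\cite{NBCOR21}.

Cesa-Bianchi, Mansour and Stoltz~\cite{CMS07} replace $T$ by the cumulative
variance of the losses under the learner's weights; see also~\cite{REGK14}. That
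clock does not allow a bound of the above form for all $\epsilon$~\cite{MZ21}. A
clock weighted by the curvature of the potential does, up to logarithmic
terms~\cite{FHPQW26,L26}. Squint~\cite{KE15} keeps a clock for each action, as
does~\cite{GSE14}. For bounded losses it guarantees, for every distribution $u$
over the actions,
\begin{equation}\label{eq:squint}
u\cdot R^T\le C\left(\sqrt{K\sum\nolimits_ju_j\sum\nolimits_t
(R^t_j-R^{t-1}_j)^2}+K\right),\qquad K=\KL(u)+\ln\ln(16T),
\end{equation}
where $\KL(u)$ is the relative entropy to the uniform distribution. Other bounds
subtract a prediction from each loss before squaring it~\cite{HK10,RS13}. All of
these are sums over single iterations. Algorithms with small regret to the
average action~\cite{EKMW08} handle the opposite extreme, a partition with one
block. We are not aware of an earlier bound for the best partition.

Several of our ingredients come from elsewhere. The infimum over partitions of a
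sum of functions of the oscillation is the {\em weak variation} of Goffman and
Loughlin~\cite{GL72}. Taylor~\cite{T72} showed that the right function for
Brownian motion is $s^2\ln\ln(1/s)$, and our lower bound is a discrete relative of
his result. Rare updates have been used to save computation and switching
costs~\cite{KV05}, and subsampling is a standard remedy for noise in the
estimation of volatility~\cite{ZMA05}. The exponentially growing probability used
by each of our stages is borrowed from randomized ski rental~\cite{KMMO94}.
Lemma~\ref{lem:pathwise} is a pathwise martingale inequality in the spirit
of~\cite{BS15}.

\section{Main Results}
Fix a probability distribution $(\gamma_k)_{k\in\ints}$ with positive entries,
and define
\begin{equation}\label{eq:price}
\lambda_*(B)=\min\left\{\ln\frac{e}{\gamma_{k(B)}},\ \ln\ln(16|B|)\right\}
\quad\mbox{for compound } B .
\end{equation}
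\begin{enumerate}
\item {\bf Regret bound} (Corollary~\ref{cor:upper}). There is a learner that
needs neither $T$, nor $\epsilon$, nor the range of the losses, and guarantees
\[ R^T_\epsilon\le C\sqrt{\tau^T_{\lambda_*}\ln(e/\epsilon)}
\le C\sqrt{W^T\,\ln\ln(16T)\,\ln(e/\epsilon)} . \]
\item {\bf A general reduction} (Theorem~\ref{thm:reduction}). Any regret bound
for linear losses that is a concave increasing function of $\sum_t\|l^t\|^2$, in
any norm, can be converted to the hindsight clock. The conversion never increases
the original clock by more than a factor that can be set arbitrarily close to one.
\item {\bf Optimality of the random walk} (Theorem~\ref{thm:lower}). The min/max
regret over sequences of length $T$ with $W^T\le w$ is of order
$\sqrt{w\,\ln\ln T\,\ln(1/\epsilon)}$, whenever $\epsilon=2^{-d}$ with $d\ge1$,
$\epsilon N$ is an integer and $T\ge64d^2$.
\item {\bf Second order bound} (Theorem~\ref{thm:second}). A potential based
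learner satisfies~(\ref{eq:squint}) with each inner sum replaced by a hindsight
clock of that action's regret. The additive term is multiplied by a bound on the
sizes of the blocks.
\end{enumerate}

\section{Preliminaries}
{\bf Constants:} $C$ denotes an absolute constant and $C_\zeta$ a constant that
depends only on a parameter $\zeta\in(0,1]$. Their values may change from line to
line. We have not tried to make them small.

{\bf Comparators:} For a distribution $u$ over the actions let
$\KL(u)=\sum_ju_j\ln(Nu_j)$. If $u$ is uniform on the $\lceil\epsilon N\rceil$
actions with the smallest cumulative loss, then $R^T_\epsilon\le u\cdot R^T$ and
$\KL(u)\le\ln(1/\epsilon)$.

{\bf Exponential weights:} By Hoeffding's lemma, exponential weights with rate
$\eta$ has regret to $u$ at most
\begin{equation}\label{eq:hedge}
\KL(u)/\eta+(\eta/2)\sum\nolimits_t\|l^t\|^2 .
\end{equation}
The same holds for any prior on a countable set of actions, with the relative
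entropy taken to that prior~\cite{CL06}.

{\bf Paths:} A path is a sequence $x_0,x_1,\ldots$ in a space with a
pseudo-metric $\rho$. Sizes, scales and clocks are defined for any path, with
$\rho(x_t,x_{t'})$ in place of $\|L^t-L^{t'}\|$. A {\em move} of a path, or of a
subsequence of it, is a pair of consecutive points. The length of the move is the
distance between them. The move {\em ends in} $B$ if the index of its later point
is in $B$.

{\bf Filters:} A filter reads a path one point at a time, and immediately either
{\em passes} or {\em drops} each point. It passes $x_0$ and it may be randomized.
If $0=t_0<\cdots<t_{n-1}$ are the indices below $T$ that it passes, and $t_n=T$,
then
\[ \cost^T=\sum_{i=1}^n\rho(x_{t_{i-1}},x_{t_i})^2 . \]

\section{The game with announced blocks}\label{sec:announced}
We need a learner for the discrete time clock that is not told the step sizes.
The next lemma is a routine combination of exponential weights and restarts. For
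completeness it is proved in Appendix~\ref{app:base}.

\begin{lemma}\label{lem:base}
There is a learner such that
$u\cdot R^T\le21\sqrt{(1+\KL(u))\sum_{t\le T}\|l^t\|^2}$ for all loss sequences,
all $T$ and all $u$.
\end{lemma}

Suppose that the adversary announces the end of each block. Given a learner
$\cal A$, we can use its current weights throughout a block, and report the total
loss of the block to $\cal A$ as one iteration. Losses are linear, so our regret
equals the regret of $\cal A$ on the reported sequence. An unfinished block counts
as one last iteration. The total loss of $B$ has norm at most $s(B)$, so
Lemma~\ref{lem:base} gives a bound in terms of $\sum_Bs(B)^2$.

The same argument applies when a filter reads $L^0,L^1,\ldots$ and declares the
end of a block whenever it passes a point. The clock of $\cal A$ is then exactly
$\cost^T$. What remains is to design a filter whose cost competes with every
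partition.

\section{From announced to hidden blocks}\label{sec:hidden}
Fix $\zeta\in(0,1]$ and set $\alpha=16/\zeta$ and $A=3\alpha^2$. For
$0<\Delta\le2^{k+1}$ define
\[ \omega_k(\Delta)=\zeta\left(\gamma_k+\frac1{(3+k-\log_2\Delta)^2}\right), \]
and let $\omega_k(0)=0$. The function $\omega_k$ is non-decreasing.

\subsection{A filter for one scale}
Stage $k$ is described in Figure~\ref{fig:stage}. It divides its input into
{\em visits} to balls of radius $\delta=2^k$. A visit consists of {\em inner}
moves, each of length at most $2\delta$, followed by one {\em exit} move.

\begin{figure}[ht!]
\framebox{\begin{minipage}{6.3in}
Let $\delta=2^k$. To {\em start a visit} at $y$, set the anchor $z=y$, set
$q=\kappa=0$, and draw a fresh $U$ uniformly from $(0,1)$.

Pass the first input point and start a visit there. For each further input point
$y$, at distance $\Delta$ from the previous {\em input} point:
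\begin{enumerate}
\item Set $\theta=0$ if $q<\delta^2$, and
$\theta=\min\{1,\kappa/(A\delta^2)\}$ otherwise.
\item {\bf Exit move.} If $\rho(z,y)>\delta$, pass $y$ and start a visit at $y$.
\item {\bf Inner move.} Otherwise pass $y$ if and only if $\theta<U$. In either
case update
\[ q\leftarrow q+\Delta^2,\qquad
\kappa\leftarrow\kappa+(\theta+\omega_k(\Delta))\Delta^2 . \]
\end{enumerate}
\end{minipage}}
\caption{Stage $k$ of the filter\label{fig:stage}}
\end{figure}

The visits and the values of $\theta$ depend on the input only, and not on $U$.
Within a visit $\theta$ is non-decreasing, so the stage passes an initial segment
of the inner points and drops the rest. Each output move ends at the same point
as some input move, which we call its {\em parent}. An inner output move equals
its parent. An exit output move equals its parent if nothing was dropped in the
visit, and is longer by at most $2\delta$ otherwise.

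Thus dropping points saves the cost of inner moves and risks a longer exit. The
variable $\kappa$ is a credit that pays for this risk. To make this precise we
measure the output of stage $k$ with a function that is slightly larger than
$\Delta^2$ and decreases with $k$. Let $g_k(0)=0$ and
\[ g_k(\Delta)=\Delta^2+\zeta\left(
\frac{\Delta^2}{\max\{1,\,3+k-\log_2\Delta\}}
+\Delta^2\sum_{i>k}\gamma_i+(\Delta-\alpha2^k)_+^2\right). \]

\begin{lemma}\label{lem:g}
Let $\delta=2^k$. The function $g_k$ is increasing, and
\begin{enumerate}
\item $\Delta^2\le g_k(\Delta)\le g_{k-1}(\Delta)\le(1+3\zeta)\Delta^2$ for all
$\Delta\ge0$;
\item $g_k(\Delta)\le g_{k-1}(\Delta)-\omega_k(\Delta)\Delta^2$ for
$\Delta\le2\delta$;
\item $g_k(\Delta+2\delta)\le g_{k-1}(\Delta)+A\delta^2$ for all $\Delta\ge0$.
\end{enumerate}
\end{lemma}
The proof is a calculation, given in Appendix~\ref{app:g}. The next two lemmas
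say that a stage does no harm on any visit, and that it limits the cost of a long
one.

\begin{lemma}\label{lem:noharm}
Fix the input of stage $k$ and one complete visit. The expected sum of $g_k$ over
the lengths of the output moves of the visit is at most the sum of $g_{k-1}$ over
the lengths of its input moves.
\end{lemma}
\begin{proof}
Let the inner moves have lengths $\Delta_1,\ldots,\Delta_m$ and let
$\theta_1\le\cdots\le\theta_m$ be their values of $\theta$. Move $i$ is dropped
with probability $\theta_i$. By parts 1 and 2 of Lemma~\ref{lem:g}, the inner
moves contribute in expectation
\[ \sum_i(1-\theta_i)g_k(\Delta_i)
\le\sum_i\Big(g_{k-1}(\Delta_i)-(\omega_k(\Delta_i)+\theta_i)\Delta_i^2\Big)
=\sum_ig_{k-1}(\Delta_i)-\kappa, \]
where $\kappa$ is the final credit of the visit. Let $\Delta$ be the length of the
exit input move. Some point is dropped with probability $\theta_m$, taken to be
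$0$ if $m=0$. By parts 1 and 3, the exit contributes at most
$g_{k-1}(\Delta)+\theta_mA\delta^2$ in expectation. Finally,
$\theta_mA\delta^2\le\kappa$ by the definition of $\theta$.
\end{proof}

\begin{lemma}\label{lem:cap}
Consider at most $m$ consecutive inner moves of one visit of stage $k$. The sum of
$\Delta^2$ over those of them that have $\theta<1$ is at most
$C_\zeta\,4^k\min\{\ln(e/\gamma_k),\ln\ln(16m)\}$.
\end{lemma}
\begin{proof}
Let $\delta=2^k$ and $\omega=\omega_k(\delta/\sqrt m)$. Add up $\Delta^2$ over the
given moves until the sum first reaches $2\delta^2$. If it never does we are done.
Otherwise the sum is at most $6\delta^2$ at that point. Moves shorter than
$\delta/\sqrt m$ contribute less than $\delta^2$ to it. Hence from then on
$q\ge\delta^2$ and $\kappa\ge\omega\delta^2$.

Each later move with $\theta<1$ multiplies $\kappa$ by at least
$1+\Delta^2/(A\delta^2)\ge\exp(\Delta^2/(2A\delta^2))$. Before the last such move
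we still have $\kappa<A\delta^2$. The later moves therefore contribute at most
$2A\delta^2\ln(A/\omega)+4\delta^2$. The lemma follows because
\[ \ln(1/\omega)\le\ln(1/\zeta)
+\min\{\ln(1/\gamma_k),\ 2\ln(3+\tfrac12\log_2m)\}. \qedhere \]
\end{proof}

\subsection{Combining all scales}
The full filter is a cascade. The output of stage $k-1$ is the input of stage $k$,
and the stages use independent randomness. A point is passed if every stage passes
it.

Up to any given iteration only finitely many stages can drop a point. If $2^k$ is
less than every positive move of the path so far, then all inner moves of stage
$k$ have length zero and the stage passes everything. We may feed the path to any
such stage, and the result does not depend on which one. If $2^k$ exceeds the sum
of the lengths of all moves so far, then $q<4^k$, and again the stage passes
everything.

A point dropped by stage $i$ is within $2\cdot2^i$ of the last point passed by that
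stage. Summing over $i\le k$ gives
\begin{equation}\label{eq:lag}
\rho(x_t,\ \mbox{last point with index}\le t\mbox{ passed by stage }k)
\le4\cdot2^k .
\end{equation}

\begin{theorem}\label{thm:filter}
For every path, every $T$ and every partition $\cal B$ of $\{1,\ldots,T\}$,
\begin{equation}\label{eq:filter}
\E[\cost^T]\le(1+3\zeta)\sum_{B\in{\cal B}:\,|B|=1}s(B)^2
+C_\zeta\sum_{B\in{\cal B}\ \mathrm{compound}}\lambda_*(B)\,s(B)^2 .
\end{equation}
\end{theorem}
\begin{proof}
For the analysis let every stage treat the arrival of $x_T$ as an exit move. This
changes no earlier decision. It makes all visits complete, and it makes $\cost^T$
the sum of the squared lengths of the final output moves. Lemma~\ref{lem:noharm}
remains valid, because its proof does not use that the exit leaves the ball.

Let $Z_k$ be the sum of $g_k$ over the output moves of stage $k$, {\em omitting}
the moves that end in a compound block of scale greater than $k$. For all small
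enough $k$, the output is the path itself and all moves in compound blocks are
omitted. Then $Z_k$ is at most the first term of~(\ref{eq:filter}). For all large
enough $k$ nothing is omitted and $Z_k\ge\cost^T$. We claim that
\begin{equation}\label{eq:step}
\E Z_k\le\E Z_{k-1}+\sum_{B:\,k(B)\ge k}A4^k
+\sum_{B:\,k(B)=k}C_\zeta\,\lambda_*(B)4^k ,
\end{equation}
where the sums are over compound blocks. Summing~(\ref{eq:step}) over $k$ proves
the theorem, since $\sum_{k\le k(B)}4^k\le\frac{16}3s(B)^2$ and
$\lambda_*(B)\ge1$.

To prove the claim, condition on the input of stage $k$ and let $\delta=2^k$. Call
an input move {\em covered} if it ends in a compound block of scale at least $k$.
The uncovered moves are exactly those counted in $Z_{k-1}$. The output moves
counted in $Z_k$ are of two kinds.
\begin{enumerate}
\item {\bf Moves whose parent is uncovered.} A visit with no covered move is
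handled by Lemma~\ref{lem:noharm}. Consider a visit that has a covered move,
ending in a block $B$. An inner output move with an uncovered parent contributes
no more to $Z_k$ than its parent does to $Z_{k-1}$. If the exit is uncovered, it
contributes at most $A\delta^2$ more than its parent, by part 3 of
Lemma~\ref{lem:g}. In that case the visit contains the first input move that ends
after $B$. Each $B$ has at most one such visit, which gives the first sum
in~(\ref{eq:step}).

\item {\bf Moves that end in a block $B=\{a+1,\ldots,b\}$ of scale $k$.} Here
$s(B)<\delta$, so a visit that starts at an index in $B$ cannot leave its ball
during $B$. Hence at most one exit ends in $B$, apart from the forced exit at $T$,
and the inner moves that end in $B$ belong to at most two visits.

An output move that ends in $B$ starts either at one of $x_a,\ldots,x_b$ or at the
last point passed up to index $a$. By~(\ref{eq:lag}) its length is at most
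$5\delta$. As $g_k(\Delta)\le4\Delta^2$, the exits contribute at most
$200\delta^2$.

At most $|B|$ inner moves end in $B$, and such a move is passed only if
$\theta<1$. By Lemma~\ref{lem:cap} they contribute at most
$C_\zeta\lambda_*(B)\delta^2$. This gives the second sum
in~(\ref{eq:step}).\qedhere
\end{enumerate}
\end{proof}

\subsection{A strategy for the learner}
\begin{theorem}\label{thm:reduction}
Suppose that a learner $\cal A$ guarantees
$u\cdot R^T\le F_u(\sum_{t\le T}\|l^t\|^2)$ for all loss sequences, all $T$ and
all $u$, where each $F_u$ is concave and non-decreasing. Then there is a
deterministic learner that guarantees $u\cdot R^T\le F_u(\tau)$, where $\tau$ is
the minimum over partitions of the right side of~(\ref{eq:filter}).
\end{theorem}
\begin{proof}
Run the filter on $L^0,L^1,\ldots$ and combine it with $\cal A$ as in
Section~\ref{sec:announced}. For each outcome of the randomness the regret to $u$
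is at most $F_u(\cost^T)$. Let $p^t$ be the expectation, over the randomness, of
the weights that this procedure would use after reading $l^1,\ldots,l^{t-1}$. This
is a deterministic function of the past losses. On any loss sequence, the regret
of the learner that plays $p^t$ is the expected regret of the procedure. By
Jensen's inequality and Theorem~\ref{thm:filter} it is at most
$F_u(\E[\cost^T])\le F_u(\tau)$.
\end{proof}

The proof uses only that the decision set is convex and the losses are linear. It
therefore applies to online linear optimization with any norm on the losses. We do
not claim that the expectation defining $p^t$ is easy to compute. A single random
run, however, needs at most two distance computations per stage and iteration, and
it attains the same bound in expectation on every fixed sequence.

Taking $\zeta=1$ and the learner of Lemma~\ref{lem:base} gives:
\begin{corollary}\label{cor:upper}
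There is a learner such that
$R^T_\epsilon\le C\sqrt{\tau^T_{\lambda_*}\ln(e/\epsilon)}$ for all loss
sequences, all $T$ and all $\epsilon$.
\end{corollary}

\section{The random walk adversary}\label{sec:walk}
A {\em crossing of order $n$} is a simple symmetric random walk, stopped when it is
first at distance $2^n$ from its starting point. Its expected number of steps is
$4^n$. Viewed as a single block, its size lies in $[2^n,2^{n+1})$.

For $n\ge1$, a crossing of order $n$ is a concatenation of crossings of order
$n-1$. After each pair of these the walk has either stopped or returned to its
start, with equal probabilities. Their number is therefore $2G$, where
$\P[G=i]=2^{-i}$ for $i\ge1$.

Let $\mu_1,\mu_2,\ldots\ge1$, and suppose that a crossing of order $n$, taken as
one block, has price $\mu_n$. We can either take it as one block or partition each
of its parts. So define $Y_0=1$ and
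\[ Y_n=\min\Big\{4\mu_n,\ \frac14\sum_{i=1}^{2G}Y_{n-1}^{(i)}\Big\}, \]
where $Y^{(i)}_{n-1}$ is the value for the $i$-th part. By induction, the clock of
a crossing of order $n$ is at most $4^nY_n$. The expectation of $Y_n$ satisfies a
Kraft inequality.

\begin{lemma}\label{lem:kraft}
Let $y_n=\E Y_n$. Then $\sum_{i=1}^n2^{-10\mu_i/y_n}\le1$.
\end{lemma}
\begin{proof}
The number $G$ depends only on the directions of the successive crossings of order
$n-1$. Reflecting a crossing changes its direction and not its value. Hence, given
$G$, each $Y^{(i)}_{n-1}$ has mean $y_{n-1}$. By Jensen's inequality and
$\E G=2$,
\[ y_n\le\E\min\{4\mu_n,\ Gy_{n-1}/2\}
=y_{n-1}-\E\,(Gy_{n-1}/2-4\mu_n)_+ . \]
The event $G\ge10\mu_n/y_{n-1}$ has probability at least $2^{-10\mu_n/y_{n-1}}$,
and on it the positive part is at least $\mu_n\ge1$. Thus
$y_{n-1}-y_n\ge2^{-10\mu_n/y_{n-1}}$, and in particular the sequence decreases.
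Summing,
\[ 1\ge y_0-y_n\ge\sum_{i=1}^n2^{-10\mu_i/y_{i-1}}
\ge\sum_{i=1}^n2^{-10\mu_i/y_n}. \qedhere \]
\end{proof}

For the ideal price the lemma gives $y_n\le10/\log_2n$. We use this to show that
the factor $\ln\ln T$ multiplies $\ln(1/\epsilon)$, even for a learner that knows
all the parameters.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $d\ge1$ be
an integer, let $\epsilon=2^{-d}$, let $N$ be a multiple of $2^d$, and let
$T\ge64d^2$ and $w>0$. For every learner there is a loss sequence with
\[ W^T\le w\qquad\mbox{and}\qquad
R^T_\epsilon\ge c\sqrt{w\,\ln\ln T\,\ln(1/\epsilon)} . \]
\end{theorem}
\begin{proof}
Let $n$ be the largest integer with $d4^{n+1}\le T$. Then $n\ge2$ and
$4^{n+2}>8\sqrt T$, so $\log_2n$ is at least a constant times $\ln\ln T$. By
scaling the losses we may assume that $w=41d4^n/\log_2n$.

Label the actions by vectors $v\in\{-1,+1\}^d$, using each label equally often. The
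adversary plays $d$ phases. In phase $i$ it generates an independent crossing of
order $n$. When the walk takes the step $\xi$, an action with label $v$ loses
$v_i\xi$. After the last phase, or as soon as $W^t>w-1$, all losses are zero. The
clock $W^t$ is non-decreasing and grows by at most $\|l^t\|^2\le1$ on iteration
$t$. Hence $W^T\le w$.

Without early stopping, the $d$ phases have expected length $d4^n\le T/4$ and
expected clock at most $10d4^n/\log_2n\le(w-1)/4$. By Markov's inequality, with
probability at least $1/2$ all the phases are completed within $T$ iterations. The
best label then has loss $-d2^n$, and its loss is never positive. The learner's
expected loss is zero. Therefore
\[ \E R^T_\epsilon\ge\tfrac12d2^n\ge\tfrac1{13}\sqrt{w\,d\log_2n}, \]
and some sequence does at least as well as the expectation.
\end{proof}

Since $\tau^T_{\lambda_*}\le W^T\ln\ln(16T)$, Corollary~\ref{cor:upper} matches
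this bound up to a constant factor.

\section{Continuous time and easy sequences}\label{sec:easy}
In this section $\gamma_k$ is proportional to $1/(1+k^2)$. Then
$\lambda_*(B)s(B)^2\le C\psi(s(B))$ for every block, where
\[ \psi(s)=s^2\ln\ln(16(s+1/s)),\qquad\psi(0)=0 . \]
This bound does not depend on the length of the block, so it survives the passage
to continuous time. The analyses of continuous time in~\cite{F09,HLP24} assume that
the losses are diffusions. We need only continuity.

\begin{corollary}\label{cor:cont}
Let $L:[0,1]\to\reals^N$ be continuous. Run the learner of
Corollary~\ref{cor:upper} on the increments of $L$ along a grid. As the mesh of the
grid tends to zero,
\[ \limsup R_\epsilon\le C\sqrt{\ln(e/\epsilon)\,
\inf\sum\nolimits_i\psi\big(\mathrm{diam}\,L([t_{i-1},t_i])\big)}, \]
where the infimum is over all finite partitions $0=t_0<\cdots<t_n=1$.
\end{corollary}
\begin{proof}
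Fix a partition and move its points to the nearest grid points. By uniform
continuity the sizes of the resulting blocks converge to the diameters above, and
$\psi$ is continuous.
\end{proof}

The infimum is finite for every continuous path, even one whose quadratic variation
is infinite. Near zero, $\psi$ is the function that Taylor~\cite{T72} found for
Brownian motion. Two examples in discrete time show how much can be gained. Both
have $N=2$.

\begin{enumerate}
\item {\bf Oscillation followed by drift.} Action 2 always has loss $0$. Action 1
has losses $-1,+1,-1,+1,\ldots$ for an even number $T$ of iterations, and then loss
$-1/\sqrt T$ for $T$ more. Take the first half as one block and the rest as single
iterations. The clock is $O(1)$, so our learner has {\em constant} regret.

Exponential weights with any non-increasing rates, including the data dependent
rates of~\cite{CMS07,REGK14}, has regret at least $\sqrt T/9$. Indeed, let $\eta$
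be its rate on iteration $T$. Its regret to action 1 is at least
$\frac T4\tanh(\eta/2)$ on the first half, and at least
$\sqrt T/(1+e^{\eta\sqrt T})$ on the second. The first is at least $\sqrt T/9$ if
$\eta\ge1/\sqrt T$, and the second is otherwise.

\item {\bf A signal observed with noise.} Suppose that
$(L^t_1-L^t_2)/2=M_t+\xi_t$, where $M$ is a martingale with $M_0=0$ and
$\E M_T^2=V$, and the noise $\xi_t\in[-D,D]$ is arbitrary. The discrete time can be
of order $D^2T$ even when $V=0$.

End a block whenever $M$ has moved by at least $D$ since the end of the previous
one. A completed block in which $M$ moves by $\Delta$ has size at most $4|\Delta|$,
and the last block has size at most $4D$. Hence $\E W^T\le16(V+D^2)$. Our learner
has expected regret at most $C\sqrt{(V+D^2)\ln\ln(16T)}$, without knowing $V$ or
$D$.
\end{enumerate}

\section{A potential function with a clock for each action}\label{sec:potential}
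So far a single partition serves all the actions. We now give each action its own
partition and measure blocks by the regret to that action. The learner of this
section is deterministic and takes no expectations. It uses the values of $\theta$
from Figure~\ref{fig:stage} to bet that a lingering path will return to its anchor.

Set $\zeta=1$, so that $A=768$. Let $x_0,x_1,\ldots$ be a real path with signed
increments $\Delta_t=x_t-x_{t-1}$. Feed this same path to every stage, instead of
cascading them. Let $z_{k,t}$ and $\theta_{k,t}$ be the anchor and the value of
$\theta$ with which stage $k$ receives $x_t$. Both are determined by
$x_0,\ldots,x_{t-1}$. Define
\[ H_{n,t}=\sum_{k\le n}2\theta_{k,t}(z_{k,t}-x_{t-1}),
\qquad\mbox{so that}\qquad|H_{n,t}|\le4\cdot2^n . \]

\begin{lemma}\label{lem:pathwise}
For every partition $\cal B$ of $\{1,\ldots,T\}$ whose compound blocks have scale
at most $n$,
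\[ \sum_{t=1}^TH_{n,t}\Delta_t\ge\frac12\sum_{t=1}^T\Delta_t^2
-C\sum_{B\in\cal B}\lambda_*(B)s(B)^2 . \]
\end{lemma}
\begin{proof}
Fix a visit of stage $k$, possibly unfinished, with anchor $z$ and radius
$\delta=2^k$. Let $\bar\theta$ be the value of $\theta$ computed after its last
inner move. Write $e_t=(x_t-z)^2$. Then
$2(z-x_{t-1})\Delta_t=\Delta_t^2-(e_t-e_{t-1})$. Over the inner moves $\theta$ is
non-decreasing and $0\le e_t\le\delta^2$. Summation by parts therefore shows that
these moves contribute at least
$\sum\theta_{k,t}\Delta_t^2-\bar\theta\delta^2$ to the left side.

An exit with increment $\Delta$ contributes at least
\[ -2\bar\theta\delta|\Delta|\ge
-64\bar\theta\delta^2-2\delta|\Delta|\,{\bf1}[\,|\Delta|>32\delta\,]. \]
We have $65\bar\theta\delta^2\le65\kappa/A\le\kappa/10$, where $\kappa$ is the
final credit of the visit. So the whole visit contributes at least
\[ \sum_{t\ \mathrm{inner}}\big(0.9\,\theta_{k,t}-0.1\,\omega_k(|\Delta_t|)\big)
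\Delta_t^2-2\delta|\Delta|\,{\bf1}[\,|\Delta|>32\delta\,]. \]

Now sum over the visits and over $k\le n$. For a fixed $t$, the sum of
$\omega_k(|\Delta_t|)$ over the stages in which the move is inner is at most
$1+\sum_{i\ge2}i^{-2}<2$. The sum of $2\cdot2^k|\Delta_t|$ over the stages with
$2^k<|\Delta_t|/32$ is at most $\Delta_t^2/8$. Let $Q=\sum_t\Delta_t^2$, and let
$Q_1$ be the part of $Q$ that comes from moves that are inner, with
$\theta_{k,t}=1$, for some $k\le n$. Then
\[ \sum_tH_{n,t}\Delta_t\ge0.9\,Q_1-0.325\,Q\ge Q/2-(Q-Q_1). \]

It remains to bound $Q-Q_1$. A block that is not compound contributes at most
$s(B)^2$. For a compound block $B$, consider stage $k(B)$. At most one of its exits
ends in $B$, and that exit has length at most $s(B)$. Its inner moves that end in
$B$ belong to at most two visits. By Lemma~\ref{lem:cap}, those with $\theta<1$
contribute at most $C\lambda_*(B)s(B)^2$. The others are counted in $Q_1$.
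\end{proof}

The learner is given in Figure~\ref{fig:potential}. With $H=0$ it is the product
form of Squint~\cite{KE15}.

\begin{figure}[ht!]
\framebox{\begin{minipage}{6.3in}
For $n\ge0$ set $\eta_n=2^{-n}/40$ and $\nu_n=\frac1{(n+1)(n+2)}$. Set
$\phi^0_{j,n}=1$ for all $j,n$. For $t=1,2,\ldots$
\begin{enumerate}
\item For each action $j$, compute $H^j_{n,t}$ from the path
$R^0_j,\ldots,R^{t-1}_j$ and set $\beta^t_{j,n}=\eta_n(1+5\eta_nH^j_{n,t})$.
\item Play $p^t_j$ proportional to $\sum_n\nu_n\beta^t_{j,n}\phi^{t-1}_{j,n}$.
\item Update the potentials:
$\phi^t_{j,n}=\phi^{t-1}_{j,n}\big(1+\beta^t_{j,n}(R^t_j-R^{t-1}_j)\big)$.
\end{enumerate}
\end{minipage}}
\caption{The potential based learner\label{fig:potential}}
\end{figure}

Let $\tau^T_j(D)$ be the clock of the path $R^0_j,\ldots,R^T_j$ with price
$\lambda_*$, where the minimum is restricted to partitions whose compound blocks
have size at most $D$.

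\begin{theorem}\label{thm:second}
Suppose that the losses lie in $[-1,1]$. For all $T$, all $u$ and all
$D\in[1,2T]$, the learner of Figure~\ref{fig:potential} satisfies
\[ u\cdot R^T\le C\left(\sqrt{K\sum\nolimits_ju_j\tau^T_j(D)}+DK\right),
\qquad K=\KL(u)+\ln\ln(16T). \]
\end{theorem}
\begin{proof}
As $5\eta_n|H^j_{n,t}|\le1/2$, we have $\eta_n/2\le\beta^t_{j,n}\le3\eta_n/2$.
Regrets change by at most $2$ per iteration, so the potentials and the weights are
positive. The score $\frac1N\sum_{j,n}\nu_n\phi^t_{j,n}$ starts at $1$. On each
iteration it changes by a multiple of $\sum_jp^t_j(R^t_j-R^{t-1}_j)=0$, so it stays
equal to $1$. By Jensen's inequality, for every $n$,
\[ \sum_ju_j\ln\phi^T_{j,n}\le\KL(u)+\ln(1/\nu_n). \]

Let $2^n>D$ and $Q_j=\sum_t(R^t_j-R^{t-1}_j)^2$. We use $\ln(1+x)\ge x-x^2$ for
$|x|\le1/2$, and then Lemma~\ref{lem:pathwise}:
\[ \ln\phi^T_{j,n}\ge\eta_nR^T_j+5\eta_n^2\big(Q_j/2-C\tau^T_j(D)\big)
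-\tfrac94\eta_n^2Q_j\ge\eta_nR^T_j-5C\eta_n^2\tau^T_j(D). \]
With $\tau=\sum_ju_j\tau^T_j(D)$, the two displays give
\[ u\cdot R^T\le C\big(2^{-n}\tau+2^n(\KL(u)+\ln(1/\nu_n))\big). \]
Choose the least $n$ with $2^n>\max\{D,\sqrt{\tau/K}\}$. Since $\tau\le4T$, we have
$2^n\le4T$. Thus $\ln(1/\nu_n)\le C\ln\ln(16T)$, and the theorem follows.
\end{proof}

The partition into single iterations is always allowed, so $\tau^T_j(D)\le Q_j$.
The case $D=1$ therefore already implies~(\ref{eq:squint}), up to the value of the
constant. We leave open whether the curvature weighted clock
of~\cite{F21,FHPQW26} has a hindsight version as well.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{itemize}
\item {\bf The conditions are sufficient.} In case (a), let $\gamma_k$ be
proportional to $e^{-c\lambda_k}$. As $\lambda_k\ge1$, the quantity
$\ln(e/\gamma_k)$ is at most a constant times $\lambda_k$. In case (b), take any
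$\gamma$. In both cases $\lambda_*$ is at most a constant times $\lambda$, and
Corollary~\ref{cor:upper} applies.

\item {\bf The condition in (a) is necessary.} Suppose that the price is achieved
with constant $C_0$. Fix $i\in\ints$ and $n\ge1$, and take $N=2$ and
$\epsilon=1/2$. Give the two actions the losses $2^i\xi$ and $-2^i\xi$, where $\xi$
runs through the steps of a crossing of order $n$.

The crossing has finite expected length and bounded steps. By optional stopping,
the learner's expected loss at its end is zero, so its expected regret is
$2^{i+n}$. A part of order $j\ge1$ is a compound block of scale $i+j+1$. Hence the
clock is at most $4^{i+n}Y_n$, with $\mu_j=\lambda_{i+j+1}$. The regret bound and
Jensen's inequality give $1\le C_0^2\ln(2e)\,y_n$. By Lemma~\ref{lem:kraft},
\[ \sum_{k=i+2}^{i+n+1}2^{-10C_0^2\ln(2e)\lambda_k}\le1 . \]
Since $i$ and $n$ are arbitrary, the sum over all $k\in\ints$ is at most $1$.

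\item {\bf The condition in (b) is necessary.} As $f$ is non-decreasing,
$\tau^T_\lambda\le f(T)W^T$. Theorem~\ref{thm:lower} with $d=1$ shows that $f(T)$
is at least a constant times $\ln\ln T$ for $T\ge64$. For smaller $T$ use
$f\ge1$.\qed
\end{itemize}

\section{Proof of Lemma~\ref{lem:base}}\label{app:base}
Let $K=1+\KL(u)$. First suppose that a bound $v>0$ on $\sum_t\|l^t\|^2$ is known.
For each $i\ge0$ run exponential weights with rate $2^i/\sqrt v$. Combine these
copies by exponential weights with rate $1/\sqrt v$ and prior $2^{-i-1}$. The losses
of the copies lie between the smallest and the largest entry of $l^t$,
so~(\ref{eq:hedge}) applies at both levels. For the $i$ with
$2^i\le\sqrt K<2^{i+1}$, the regret to $u$ is at most
\[ \sqrt v\left(K2^{-i}+2^{i-1}+(i+1)\ln2+\tfrac12\right)\le4\sqrt{Kv}. \]

In general let $S_t=\sum_{t'\le t}\|l^{t'}\|^2$ and play in epochs. An epoch that
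begins after iteration $a$ restarts the above learner with $v=S_a$. It ends on the
first iteration $b$ with $S_b>2v$. If $v=0$, use uniform weights.

The iterations of the epoch before $b$ have $\sum\|l^t\|^2\le v$ and contribute at
most $4\sqrt{Kv}$ to the regret. Iteration $b$ contributes at most
$2\|l^b\|\le2\sqrt{S_b}$. The values of $S$ at the ends of the epochs at least
double. The total is therefore at most
$(4\sqrt K+2)\sqrt{S_T}/(1-2^{-1/2})\le21\sqrt{KS_T}$.\qed

\section{Proof of Lemma~\ref{lem:g}}\label{app:g}
Each of the three terms multiplied by $\zeta$ in $g_k$ lies in $[0,\Delta^2]$, is
non-decreasing in $\Delta$, and is non-increasing in $k$. This gives monotonicity
and part 1.

For part 2, let $0<\Delta\le2\delta$ and $r=3+k-\log_2\Delta$, so that $r\ge2$. Then
\[ g_{k-1}(\Delta)-g_k(\Delta)\ge
\zeta\Delta^2\Big(\frac1{r-1}-\frac1r+\gamma_k\Big)
\ge\omega_k(\Delta)\Delta^2 . \]

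For part 3, first let $\Delta\le(\alpha-2)\delta$. The last term of
$g_k(\Delta+2\delta)$ vanishes, so
$g_k(\Delta+2\delta)\le3\alpha^2\delta^2=A\delta^2$.

Now let $\Delta>(\alpha-2)\delta\ge14\delta$. The maxima in $g_{k-1}(\Delta)$ and in
$g_k(\Delta+2\delta)$ both equal $1$. In passing from the first to the second, the
terms other than the last increase by at most
\[ 3\big((\Delta+2\delta)^2-\Delta^2\big)=12\delta\Delta+12\delta^2 . \]
Since $\zeta(\alpha/2-2)=8-2\zeta\in[6,8]$, the last term changes by
\begin{align*}
\zeta\big((\Delta-(\alpha-2)\delta)^2-(\Delta-\alpha\delta/2)^2\big)
&=-(8-2\zeta)\,\delta\,\big(2\Delta-(3\alpha/2-2)\delta\big)\\
&\le-12\delta\Delta+12\alpha\delta^2 .
\end{align*}
The total increase is at most $12(\alpha+1)\delta^2\le A\delta^2$.\qed

\end{document}
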